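# Optimal Low-Pass FIR Filters Can Have Exponential Algebraic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magron, Safey El Din, Schweighofer and Vu certify the positivity of a trigonometric polynomial in polynomial time, using only rational numbers and square roots. They apply this to a nearly optimal low-pass filter. We show that neither feature extends to the optimal filter.

We consider equiripple filters of order $d$ whose error alternates at the four band edges and at $d-2$ interior points, at least two in each band. When the two bands have about equally many ripples, the optimal ripple has algebraic degree $2^{\Theta(d)}$ as a function of the cosines of the band edges. For $d\ge13$ it is not expressible by radicals. Both facts persist for rational data outside a thin set. We also show that rational data of bitsize $O(d\log d)$ can force degree $2^{d/6-O(\log d)}$.

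Finally, we prove exponential degree and, for $d\ge 15$, non-solvability for the filter of minimal stopband energy, for suitable strictly feasible rational specifications.

## 1 Introduction

We write $\mathfrak S_r$ for the symmetric group on $r$ letters. A *subquotient* of a group is a quotient of one of its subgroups. The *Galois group* of an algebraic number or function is that of its minimal polynomial. The *bitsize* of a rational number is the larger of the binary lengths of its numerator and denominator.

A linear-phase finite impulse response (FIR) filter of order $d$ is a real trigonometric polynomial
$$H(\omega)=h_0+2\sum_{k=1}^d h_k\cos k\omega=p(\cos\omega),\qquad \deg p\le d .$$
The coefficients of $H$ and of $p$ generate the same field. Take a passband $[0,\omega_p]$ and a stopband $[\omega_s,\pi]$, and put $a=\cos\omega_s$ and $b=\cos\omega_p$, so that $-1<a<b<1$. Throughout, a rational number $K>0$ is fixed. The low-pass constraints with ripples $\gamma$ and $K\gamma$ are
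$$|p|\le\gamma\ \text{ on }[-1,a],\qquad |p-1|\le K\gamma\ \text{ on }[b,1].\tag{1}$$

Let $\gamma^*(a,b)$ be the least $\gamma$ for which (1) is feasible. At this value there is exactly one solution $p^*$, the *equiripple* or Parks–McClellan filter [14]. For larger $\gamma$, a standard choice [1] is the unique solution that minimizes the stopband energy
$$E_s=\frac1\pi\int_{\omega_s}^{\pi}H(\omega)^2\,d\omega .$$

Our motivation is the work of Magron, Safey El Din, Schweighofer and Vu [11]. They decompose a positive trigonometric polynomial into an exact sum of Hermitian squares in polynomial time. The coefficients are built from Gaussian rationals and their moduli. In [11, §6.2] they apply this to the minimization of $E_s$ under (1). Rounding fails at the numerical optimum, so they tighten one constraint by $10^{-9}$ and certify a nearby filter.

We ask whether a better algorithm could certify the optimum itself. Any such algorithm must write down the filter, whatever certificate it attaches.

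**Our contribution.** Let $m,n\ge2$ and $d=m+n+2$. We define $U_{m,n}$ as the set of pairs $(a,b)$ such that:

- $p^*$ has $m$ critical points in $(-1,a)$, $n$ in $(b,1)$, and no other in $[-1,1]$;
- its error alternates at these points and at $-1,a,b,1$.

Put
$$r=\lfloor m/2\rfloor+\lfloor n/2\rfloor,\qquad N=\binom{r}{\lfloor m/2\rfloor}.$$
If $|m-n|\le1$, then $N=2^{d/2-O(\log d)}$.

**Theorem 1.** *Let $m,n\ge2$. The set $U_{m,n}$ is open and non-empty. On each of its connected components, $\gamma^*$ is an algebraic function. Its degree over $\mathbb Q(a,b)$ lies between $N$ and $81^{d+1}$, and its Galois group has $\mathfrak S_r$ as a subquotient.*

*The same holds over $\mathbb Q$ for the number $\gamma^*(a,b)$, for all rational $(a,b)\in U_{m,n}$ outside a thin set. For $d\ge13$, these numbers are not expressible by radicals.*

Since $\gamma^*=p^*(a)$, the lower bounds pass to the field generated by the filter. For example, at the order $d=25$ used in [11], every choice of $m,n\ge 2$ gives $r=11$.

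Theorem 1 does not control the size of the rational inputs. The next result does, and it applies near any prescribed ripple.

**Theorem 2.** *Fix $\bar\gamma$ with $0<\bar\gamma<1/(1+K)$. For all $m,n\ge2$ there is a rational point $(a,b)\in U_{m,n}$ of bitsize $O(d\log d)$ such that*
$$|\gamma^*(a,b)-\bar\gamma|\le2^{-d},\qquad [\mathbb Q(\gamma^*(a,b)):\mathbb Q]\ge N^{1/3}/40 .$$
*The implied constant depends only on $K$ and $\bar\gamma$.*

Suppose that number fields are represented in the usual way, by the dense minimal polynomial of a primitive element. Then an input of $O(d\log d)$ bits can force an exact output of $2^{d/6-O(\log d)}$ bits.

The last result concerns the energy problem of [11].

**Theorem 3.** *Let $m,n\ge4$. There is a non-empty open set of triples $(a,b,\gamma)$ with $\gamma>\gamma^*(a,b)$ that has the following property. At each of its rational points outside a thin set, the coefficients of the minimizer of $E_s$ under (1) generate a number field of degree at least $N/r$. The Galois group of its normal closure has $\mathfrak S_{r-1}$ as a subquotient. For $d\ge15$, this minimizer is not expressible by radicals.*

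The semidefinite program in [11] also imposes $H\le1+K\gamma$ on the whole circle. All the optimal filters above satisfy this inequality, so it changes nothing.

*Related works.* For certifying a given positive real univariate polynomial, Bender, di Dio and Tsigaridas [4] have since obtained sharper polynomial bit bounds. These do not concern optimization over unknown coefficients.

Galois obstructions in optimization go back at least to Bajaj [2]. The algebraic degree of a generic semidefinite program is studied in [13]. That theory gives no lower bound here, since our programs have at most three free parameters for every $d$.

The closest result we know is due to Filipović, Géraud-Stewart, Naccache and Veličković [9]. By elimination and specialization, they show that the degree-two equiripple constant of $\sqrt{1+\lambda t^2}$ is not expressible by radicals for most rational $\lambda$. Rack and Vajda [15] compute algebraic solutions of Zolotarev's problem in low degrees. For $K=1$, Eremenko and Yuditskii [8] describe $p^*$ by conformal maps, and $U_{m,n}$ is case (c) in the proof of their Proposition 3.1. We know of no earlier superpolynomial degree bound, or proof of non-solvability, for low-pass FIR filters.

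Several of our tools are classical. For the braid action on polynomials see [10, Ch. 5], and for moduli spaces of extremal polynomials see [5]. Section 4 uses the auxiliary polynomial method, in the spirit of Bombieri–Pila [6] and Masser [12].

## 2 Auxiliary results

Fix $m,n\ge2$ and put $\gamma_0=1/(1+K)$. We use *nodes* $x_0,\dots,x_{d+1}$ with
$$x_0=-1,\quad x_{m+1}=a,\quad x_{m+2}=b,\quad x_{d+1}=1 .$$
Let $I$ be the set of the other $d-2$ indices. The *levels* are
$$v_i(\gamma)=\begin{cases}(-1)^{m+1-i}\gamma,& i\le m+1,\\ 1+(-1)^{m+1-i}K\gamma,& i\ge m+2.\end{cases}$$
Their slopes $v_i'$ alternate in sign. Consider the $2d$ equations
$$p(x_i)=v_i(\gamma)\quad(0\le i\le d+1),\qquad p'(x_i)=0\quad(i\in I)\tag{2}$$
in the $2d$ unknowns $w=(p,\gamma,(x_i)_{i\in I})$.

We call a real solution *regular* if $x_0<\dots<x_{d+1}$, if $0<\gamma<\gamma_0$, and if $p'/\prod_{i\in I}(x-x_i)$ has no zero in $[-1,1]$. In that case $p$ is monotone between consecutive nodes, so it satisfies (1). Chebyshev's alternation theorem then gives $p=p^*$ and $\gamma=\gamma^*$. Conversely, on $U_{m,n}$ the polynomial $p^*$ is monotone from $x_m$ to $x_{m+3}$, which forces $p^*(a)=\gamma^*<1-K\gamma^*=p^*(b)$. Thus $U_{m,n}$ is the set of $(a,b)$ for which (2) has a regular solution.

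A dot will denote differentiation along a tangent vector.

**Lemma 2.1.** *At a regular solution, the Jacobian of (2) with respect to $w$ is invertible. Hence $U_{m,n}$ is open, and the regular solution is analytic in $(a,b)$.*

*Proof.* The linearized system is
$$\dot p(x_i)-v_i'\dot\gamma=\rho_i,\qquad \dot p'(x_i)+p''(x_i)\dot x_i=\rho_i' .$$
Let $W=\prod_{i=0}^{d+1}(x-x_i)$. Since $\deg\dot p\le d$, we have $\sum_i\dot p(x_i)/W'(x_i)=0$. Therefore
$$\dot\gamma\sum_i\frac{v_i'}{W'(x_i)}=-\sum_i\frac{\rho_i}{W'(x_i)} .$$
All terms of the left sum have the same sign. So $\dot\gamma$ is determined, and
$$|\dot\gamma|\le\max(1,1/K)\max_i|\rho_i| .$$
Lagrange interpolation then gives $\dot p$, and division by $p''(x_i)\ne0$ gives $\dot x_i$. ∎

**Lemma 2.2** (Davis [7]). *Let $e\ge3$, and let $y_1,\dots,y_{e-1}$ be real numbers whose successive differences are non-zero and alternate in sign. There is a real polynomial of degree $e$ with critical points $c_1<\dots<c_{e-1}$ and corresponding critical values $y_1,\dots,y_{e-1}$. It is unique up to an increasing affine change of variable.*

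With the normalization $c_1=0$, $c_{e-1}=1$, this polynomial depends continuously on the $y_i$, by invariance of domain.

**Lemma 2.3.** *Fix $\bar\gamma\in(0,\gamma_0)$. For all $m,n\ge2$, there is a polydisc in $\mathbb C^2$, with real centre and radius $d^{-O(d)}$, on which (2) has a holomorphic solution with $|\gamma|<1$ and $|\gamma-\bar\gamma|\le2^{-d}$. This solution is regular at all real points of the polydisc.*

*Proof.* Lemma 2.2 gives a polynomial $p$ of degree $d-1$ with critical points $x_i$ and critical values $v_i(\bar\gamma)$, $i\in I$. In its two unbounded intervals of monotonicity, take the points $x_0$ and $x_{d+1}$ with values $v_0(\bar\gamma)$ and $v_{d+1}(\bar\gamma)$. In $(x_m,x_{m+3})$, take the points $\bar a$ and $\bar b$ with values $\bar\gamma$ and $1-K\bar\gamma$. Normalize so that $x_0=-1$ and $x_{d+1}=1$. This is a regular solution $\bar w$.

Consecutive levels differ by at least some $\eta>0$ that depends only on $K$ and $\bar\gamma$. On $[-1,1]$ we have $|p|\le2$, hence $|p'|\le2d^2$ by Markov's inequality. So the nodes are at least $\eta/(2d^2)$ apart. Moreover $p'=\beta\prod_{i\in I}(x-x_i)$ with $|\beta|\ge\eta2^{1-d}$, whence $|p''(x_i)|\ge d^{-O(d)}$.

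Write (2) as $F(a,b,w)=0$, and let $\Lambda$ be its Jacobian in $w$ at $(\bar a,\bar b,\bar w)$. By the proof of Lemma 2.1, some $B=d^{O(d)}$ bounds $\|\Lambda^{-1}\|$. Enlarge $B$ so that it also bounds the first two derivatives of $F$ within distance $1$ of this point.

Let $\rho\le1/(4B^4)$, and let $(a,b)$ be within $\rho$ of $(\bar a,\bar b)$. Then $w\mapsto w-\Lambda^{-1}F(a,b,w)$ is a $\frac12$-contraction of the ball of radius $2B^2\rho$ about $\bar w$. Its fixed point is holomorphic in $(a,b)$, and real for real $(a,b)$.

For a small enough $\rho=d^{-O(d)}$, the bounds on $\gamma$ hold. At real points the nodes stay ordered, $\gamma$ stays in $(0,\gamma_0)$, and $p'/\prod_{i\in I}(x-x_i)$ stays within $|\beta|/2$ of $\beta$ on $[-1,1]$. ∎

We write $\|\Phi\|$ for the sum of the absolute values of the coefficients of a polynomial $\Phi$.

**Lemma 2.4.** *The set $U_{m,n}$ has finitely many connected components. On each of them, $\Phi(a,b,\gamma^*)=0$ for an irreducible integer polynomial $\Phi$ with $\deg\Phi\le d^{O(d)}$ and $\log_2\|\Phi\|\le d^{O(d)}$.*

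*Proof.* The first claim holds because $U_{m,n}$ is semialgebraic.

Feasibility of (1) is a formula $\exists p\,\forall x\,(\cdots)$ in the free variables $a,b,\gamma$. It has quantifier blocks of sizes $d+1$ and $1$, and $O(1)$ polynomials of degree at most $d+1$. By [3, Theorem 14.16], it has a quantifier-free equivalent whose non-zero integer polynomials have degree and bitsize $d^{O(d)}$.

The graph of $\gamma^*$ lies in the boundary of the feasible set, so the product of these polynomials vanishes on it. By analyticity, one irreducible factor $\Phi$ of one of them, say $\Psi$, vanishes over the whole component. Mahler's bound for factors gives $\|\Phi\|\le2^{3\deg\Psi}\|\Psi\|$. ∎

The next lemma turns analytic continuation into Galois theory.

**Lemma 2.5.** *Let $X$ be a connected complex manifold, $\phi:X\to\mathbb C^e$ a holomorphic map, and $\theta$ a holomorphic function on $X$ that is algebraic over $\mathbb Q(\phi)$. Let $Y\subset X$ be a path-connected set at every point of which $\phi$ gives local coordinates. Let a finite group $\Gamma$ act continuously on $Y$, preserving $\phi$.*

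*Fix $z\in Y$. For $\sigma\in\Gamma$, let $\theta_\sigma$ be the germ at $\phi(z)$ obtained by expanding $\theta$ at $\sigma z$. Suppose there is a subgroup $\Delta$, with $\Gamma$ acting faithfully on its cosets, such that $\theta_\sigma=\theta_\tau$ exactly when $\Delta\sigma=\Delta\tau$.*

*Then $\theta$ has degree at least $[\Gamma:\Delta]$ over $\mathbb Q(\phi)$, and $\Gamma$ is a subquotient of its Galois group.*

*Proof.* Every $\theta_\sigma$ is a root of the minimal polynomial of $\theta$, which gives the degree bound.

Take a path in $Y$ from $z$ to $\tau z$. All its translates under $\Gamma$ project to the same loop. Continuation along this loop sends each $\theta_\sigma$ to $\theta_{\sigma\tau}$ and preserves all polynomial relations over $\mathbb Q(\phi)$. It is therefore an automorphism of the field generated by the $\theta_\sigma$, and it extends to the splitting field. Hence the stabilizer of the set $\{\theta_\sigma\}$ in the Galois group induces on it a permutation group containing a copy of $\Gamma$. ∎

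We also use Hilbert's irreducibility theorem [16, Ch. 3]. An irreducible polynomial over $\mathbb Q(t_1,\dots,t_e)$ keeps its degree, irreducibility and Galois group at all $t\in\mathbb Q^e$ outside a thin set. A finite union of thin sets is thin, and the complement of a thin set is dense in $\mathbb R^e$.

## 3 Lower bound based on monodromy

### 3.1 Description

We continue the equiripple filter until its transition band closes, at $a=b$ and $\gamma=\gamma_0$. There the maxima of the stopband and the minima of the passband have the same height. We show that monodromy permutes these $r$ critical points arbitrarily. Each of the $N$ ways to redistribute them between the two bands then gives a different branch of $\gamma^*$.

Let $\mathcal M$ be the set of complex solutions $(a,b,w)$ of (2) such that:

- $\deg p=d$, $p'$ is squarefree, and the $x_i$, $i\in I$, are distinct;
- $a,b\ne\pm1$, and $p'$ does not vanish at $\pm1,a,b$.

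We allow $a=b$. Besides the $x_i$, $i\in I$, the polynomial $p$ has one more critical point $c$. Put $\lambda=p(c)$.

**Lemma 3.1.**

1. *The equations (2) have independent differentials on $\mathcal M$, which is a smooth surface with local coordinates $(\gamma,\lambda)$.*
2. *Every component $U$ of $U_{m,n}$ contains a point where $\deg p^*=d$.*
3. *Let $z_1$ be a regular solution with $\deg p=d$, and let $X$ be its connected component in $\mathcal M$. Then $X$ contains a path of real solutions $z(\gamma)$, $0<\gamma\le\gamma_0$, with $|c|>1$ and $|\lambda|>2$. They are regular for $\gamma<\gamma_0$. At $z_0=z(\gamma_0)$ we have $a=b$, and the nodes are otherwise increasing.*

*Proof.* (1) Consider a solution of the linearized equations with $\dot\gamma=\dot\lambda=0$. Then $\dot p$ vanishes at the $d-1$ critical points and at $\pm1$, so $\dot p=0$. It follows that $\dot x_i=\dot a=\dot b=0$. There are $2d$ equations in $2d+2$ variables, which proves the claim.

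(2) Suppose $\deg p^*<d$ throughout $U$. Choose a direction $(\dot a,\dot b)\neq0$ with $\dot\gamma=0$. Then $\dot p$ has degree less than $d$ and vanishes at the $d$ nodes other than $a,b$. So $\dot p=0$ and $p'(a)\dot a=p'(b)\dot b=0$, a contradiction.

(3) At $z_1$ the point $c$ is real and lies outside $[-1,1]$. Using Lemma 2.2, first raise $\lambda$ above $2$ if it is a local maximum, or lower it below $-2$ if it is a local minimum. Then keep $\lambda$ fixed and let $\gamma$ vary in $(0,\gamma_0]$.

All levels stay in $(-1,2)$, and the critical values keep alternating up and down. So $x_0,a,b,x_{d+1}$ can be found in their original intervals of monotonicity, and we normalize as in Lemma 2.3. At $\gamma_0$ the levels of $a$ and $b$ coincide, hence $a=b$. ∎

At $\gamma=\gamma_0$ only three levels remain:
$$\xi_1=-\gamma_0,\qquad \xi_2=\gamma_0=1-K\gamma_0,\qquad \xi_3=1+K\gamma_0 .$$
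Let $J=\{i\in I:v_i(\gamma_0)=\xi_2\}$. It is the disjoint union of a stopband part $J_s$, of size $\lfloor m/2\rfloor$, and a passband part $J_p$, of size $\lfloor n/2\rfloor$.

Let $\mathcal M_0\subset\mathcal M$ be defined by $\gamma=\gamma_0$ and $a=b$. It is a union of components of the smooth curve $\{\gamma=\gamma_0\}$, because $a$ and $b$ are simple roots of $p-\xi_2$ on that curve. The group $\mathfrak S_J\cong\mathfrak S_r$ acts on $\mathcal M_0$ by relabelling critical points: $x_{\sigma(j)}(\sigma z)=x_j(z)$. Let $Y\subset X$ be the component of $\mathcal M_0$ through $z_0$.

### 3.2 Proof of Theorem 1

**Lemma 3.2.** *The curve $Y$ is invariant under $\mathfrak S_J$.*

*Proof.* We use the usual encoding of polynomials by trees [10, Ch. 1 and 5].

*The tree.* Suppose $\lambda$ is real and differs from the $\xi_k$. The preimage under $p$ of the upper half-plane consists of $d$ disjoint *sheets*. Each critical point lies on the boundary of two sheets, and we regard it as an edge between them. This graph is connected and has $d-1$ edges, so it is a tree.

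Give colour $k$ to the edges with critical value $\xi_k$. They are pairwise disjoint, and the product $g_k$ of the corresponding transpositions is the monodromy around $\xi_k$. These edges carry their labels $i\in I$. Let $t$ be the remaining edge, or transposition, which corresponds to $c$. Each of the points $-1,a,1$ lies on the boundary of one sheet, and we record it there.

By the Riemann existence theorem, $\lambda$ and this decorated tree determine the point of $\mathcal M_0$. Moreover, every path of $\lambda$ in $\mathbb C\setminus\{\xi_1,\xi_2,\xi_3\}$ lifts to $\mathcal M_0$. Along such a path the points $-1,a,1$ are carried as distinct unramified preimages, so the normalization can be kept.

*The moves.* List $g_1,g_2,g_3,t$ in the order of their critical values. Let $\lambda$ pass $\xi_k$ from left to right along a small half-circle. The effect is one of the two Hurwitz moves:
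$$\text{below: }(t,g_k)\mapsto(g_k,\;g_ktg_k),\qquad\text{above: }(t,g_k)\mapsto(tg_kt,\;t).$$
In the second move, all edges and recorded points over $\xi_k$ are transported by $t$. Nothing else changes, and both moves can be reversed.

Deleting $t$ leaves a forest with two components, which $t$ joins. We claim:

(∗) *Without changing the labelled forest, one can place $t$ just before any given $g_k$, with one end at any given vertex.*

Passing below does not change the forest. When $t$ is last in the list, bring it to the front by passing above all three values. This transports everything by $t$, which merely renumbers the sheets. A full round therefore keeps the forest, and moves the ends of $t$ by a product of $g_1,g_2,g_3$ in some order. The product of the edges of a tree, in any order, is a cycle through all its vertices. Repeated rounds thus prove (∗).

*Isolating an edge of colour 2.* At $z_0$ all critical points are real. The sheets correspond to the intervals of monotonicity, so the tree is a path whose edges come in the order of the critical points. Since $|c|>1$, the forest consists of an isolated vertex $o$ and a path with edges $x_i$, $i\in I$.

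Whenever the forest has an isolated vertex $o$, any leaf edge can be detached. Indeed, let a leaf $u$ be joined to $u'$ by an edge of colour $k$. By (∗), place $t=\{o,u'\}$ before $g_k$, and pass above. The edge becomes $\{u,o\}$, which is a component of the new forest.

If $m$ is even, the first edge $x_1$ has colour 2, and we detach it.

If $m$ is odd, then $x_1$ has colour 1 and $x_2$ has colour 2. Detach $x_1$. The last vertex of the path has no edge of colour 1. Place $t$ before $g_1$ with one end at this vertex, and pass above. This reattaches $x_1$ there and leaves an isolated vertex. Now $x_2$ is a leaf edge, and we detach it.

In both cases, one component of the forest is now a single edge of colour 2. Let $j_0\in J$ be its label.

*Exchanging two labels.* Let $j\in J\setminus\{j_0\}$. By (∗), place $t$ before $g_2$ with one end on the edge $j$. Its other end is then on the edge $j_0$. Number the sheets so that $j_0$, $t$ and $j$ are $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$.

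Let $\lambda$ turn twice around $\xi_2$, each time going out below and returning above. The moves give:

| | edge $j_0$ | $t$ | edge $j$ |
|---|---|---|---|
| start | $\{1,2\}$ | $\{2,3\}$ | $\{3,4\}$ |
| one turn | $\{2,4\}$ | $\{1,4\}$ | $\{1,3\}$ |
| two turns | $\{3,4\}$ | $\{2,3\}$ | $\{1,2\}$ |

No other point over $\xi_2$ lies on these four sheets, and the points over $\xi_1$ and $\xi_3$ do not move. So we return to the same point of $\mathcal M_0$, except that the labels $j_0$ and $j$ are exchanged.

The transposition $(j_0\,j)$ thus maps a point of $Y$ into $Y$, so it preserves this component. These transpositions generate $\mathfrak S_J$. ∎

**Lemma 3.3.** *The functions $(a,b)$ are local coordinates on $X$ at every point of $Y$. There is $z\in Y$ such that the germs of $\gamma$ at $\sigma z$ and $\tau z$ agree exactly when $\sigma^{-1}(J_s)=\tau^{-1}(J_s)$.*

*Proof.* Take a tangent vector at a point of $Y$ with $\dot a=\dot b=0$. Then
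$$\dot\gamma=\dot p(a)=\dot p(b)=-K\dot\gamma,$$
so $\dot\gamma=0$. Hence $\dot p$ vanishes at the $d+1$ distinct nodes, and the vector is zero. This proves the first claim.

The subgroup $\mathfrak S_{J_s}\times\mathfrak S_{J_p}$ acts on all of $\mathcal M$ and preserves $a,b,\gamma$. So the germ at $\sigma z$ depends only on $S=\sigma^{-1}(J_s)$. We separate different sets $S$ at second order.

Fix $a$, put $b=a+h$, and expand at $\sigma z$:
$$\gamma=\gamma_0+\beta_1h+\beta_2h^2+\cdots,\qquad p=p_0+hp_1+\cdots .$$
The identity $p(b)-p(a)=1-(1+K)\gamma$ gives
$$\beta_1=-\frac{p_0'(a)}{1+K}\ne0,\qquad \beta_2=-\frac{p_0''(a)/2+p_1'(a)}{1+K}.$$

Let $\ell_i$ be the Lagrange basis at the $d+1$ distinct nodes of $z$, and put $u_i=\ell_i'(a)$. Each of these nodes is either fixed or critical. Hence the value of $p_1$ there is $\beta_1$ times the slope of its level. At $\sigma z$, this slope is $1$ for the nodes indexed by $S$ and $-K$ for those indexed by $J\setminus S$. Therefore
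$$\beta_2=C(z)-\beta_1u_S(z),\qquad u_S=\sum_{i\in S}u_i,$$
where $C(z)$ and $\beta_1$ do not depend on $S$.

The $u_i$, $i\in J$, are holomorphic on $Y$, and by Lemma 3.2 the group $\mathfrak S_J$ permutes them. Suppose that $u_S=u_{S'}$ on $Y$ for two different sets of the same size. Choose $i\in S\setminus S'$ and $j\in S'\setminus S$. Applying $(i\,j)$ and subtracting gives $u_i=u_j$. Applying all of $\mathfrak S_J$ then shows that all the $u_i$, $i\in J$, coincide.

This fails at $z_0$. There the nodes are real, and $\ell_i$ changes sign exactly at the nodes other than $x_i$. Consider the consecutive nodes
$$x_{m-1}<x_m<a<x_{m+3}<x_{m+4}.$$
We have $\ell_{m-1}<0$ on $(x_m,a)$ and $\ell_{m+4}<0$ on $(a,x_{m+3})$. Hence $u_{m-1}>0>u_{m+4}$, and both indices belong to $J$.

So the $u_S$ are pairwise different holomorphic functions on the connected curve $Y$. Choose $z$ where their values are pairwise different. ∎

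*Proof of Theorem 1.* Lemmas 2.1 and 2.3 show that $U_{m,n}$ is open and non-empty. Let $U$ be a component, and let $\Phi$ be as in Lemma 2.4. Choose $z_1$ over $U$, and then $X$, as in Lemma 3.1.

The function $\Phi(a,b,\gamma)$ vanishes near $z_1$, hence on all of $X$. By Lemmas 3.2 and 3.3, we may apply Lemma 2.5 with
$$\phi=(a,b),\qquad\theta=\gamma,\qquad\Gamma=\mathfrak S_J,\qquad\Delta=\mathfrak S_{J_s}\times\mathfrak S_{J_p}.$$
The action on cosets is faithful because $J_s$ and $J_p$ are non-empty. This gives the lower bound $N$ and the subquotient $\mathfrak S_r$.

For the upper bound, take $(a,b)\in U$ with algebraically independent coordinates. For each of the four levels $v$, write $p-v(\gamma)=q_v^2s_v$. Here $q_v$ is the monic polynomial whose roots are the critical nodes of level $v$. Treat the coefficients of $q_v$ and $s_v$ as new unknowns.

We obtain $4(d+1)$ equations of degree at most $3$, and four linear equations at $\pm1,a,b$. By Lemma 2.1 our solution is isolated, and so are its conjugates over $\mathbb Q(a,b)$. Bézout's inequality bounds their number by $3^{4(d+1)}$.

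Hilbert's theorem gives the statement for rational $(a,b)$. Finally, $d\ge13$ implies $r\ge5$, so the Galois group is not solvable. ∎

## 4 Lower bound for inputs of small bitsize

### 4.1 Description

The effective forms of Hilbert's theorem that we know from the literature, such as [17], have bounds exponential in the degree of the polynomial. Applied to $\Phi$, they would give inputs of exponential bitsize. We need only a value of large degree, and a direct argument provides one.

**Lemma 4.1.** *Let $\Phi\in\mathbb Z[a,b,y]$ be irreducible, with $\deg_y\Phi\ge N\ge1$, $\deg\Phi\le D$ and $\|\Phi\|\le2^D$. Let $R\ge\max(32,4D^3)$ be an integer. Let $y(a,b)$ be a root of $\Phi$ that is holomorphic near the closed polydisc of radius $1/R$ about $(\bar a,\bar b)\in[-1,1]^2$. Suppose that $|y|\le1$ there, and that $y$ is real at real points.*

*Then the polydisc contains a point of $R^{-3}\mathbb Z^2$ at which $y$ has degree at least $N^{1/3}/40$ over $\mathbb Q$.*

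### 4.2 Proof of Theorem 2

*Proof of Lemma 4.1.* We may assume $N>40^3$. Put
$$\kappa=\lfloor(N/2)^{1/3}\rfloor,\qquad L=DN,\qquad M=\kappa L .$$

Consider integer polynomials $P(a,b,y)$ of degree less than $L$ in each of $a,b$ and less than $N$ in $y$, with coefficients of absolute value at most $R^L$. For $|a|,|b|\le2$ we have
$$\|P(a,b,\cdot)\|\le NL^24^LR^L\le R^{2L}.$$
Substitute $y=y(a,b)$ and $(a,b)=(\bar a+s_1/R,\bar b+s_2/R)$. We obtain a series $\sum_\alpha f_\alpha s^\alpha$ with real coefficients. By Cauchy's inequality, $|f_\alpha|\le R^{2L}$.

There are at most $M^2$ indices with $|\alpha|<M$. Cut $[-R^{2L},R^{2L}]$ into at most $R^{2M}$ intervals of length $R^{-M}$. This gives at most $R^{2M^3}\le R^{NL^3}$ boxes for the vector $(f_\alpha)_{|\alpha|<M}$.

More than $R^{NL^3}$ polynomials $P$ have all their coefficients in $\{0,\dots,R^L\}$. Subtracting two that share a box, we get $P\ne0$ with $|f_\alpha|\le R^{-M}$ for all $|\alpha|<M$.

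For $|s_1|,|s_2|\le1/R$ we have $\sum_{|\alpha|=l}|s^\alpha|\le(2/R)^l\le R^{-4l/5}$. Hence
$$|P(a,b,y(a,b))|\le2R^{-M}+2R^{2L-4M/5}\le R^{3L-M/2}.\tag{3}$$

Since $\Phi$ is irreducible and $\deg_yP<\deg_y\Phi$, the resultant $\operatorname{Res}_y(\Phi,P)$ is non-zero. Its product with the leading coefficient of $\Phi$ in $y$ has degree at most $DN+2LD\le3D^3<R$. At least $R$ multiples of $R^{-3}$ lie within $R^{-2}$ of $\bar a$, and likewise for $\bar b$. So this product is non-zero at some point $(a,b)$ of the resulting grid.

Let $\theta=y(a,b)$, and let $e$ be its degree. It is a root of the non-zero integer polynomial $R^{3D}\Phi(a,b,\cdot)$, whose norm is at most $R^{4D}$. So the minimal polynomial of $\theta$ over $\mathbb Z$ has Mahler measure at most $R^{4D}$.

The integer polynomial $G=R^{6L}P(a,b,\cdot)$ has degree less than $N$ and norm at most $R^{8L}$, and $G(\theta)\ne0$. Its resultant with the minimal polynomial of $\theta$ is a non-zero integer. With (3), this gives
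$$1\le|G(\theta)|\,\|G\|^{e-1}R^{4DN}\le R^{\,L(9-\kappa/2+8(e-1)+4)} .$$
Thus $e\ge(\kappa-10)/16\ge N^{1/3}/40$. ∎

*Proof of Theorem 2.* Take the polydisc of Lemma 2.3. Its real points lie in one component of $U_{m,n}$. Let $\Phi$ be the corresponding polynomial of Lemma 2.4. By Theorem 1, its degree in $\gamma$ is at least $N$.

Lemma 4.1 applies with $y=\gamma$, $D=d^{O(d)}$ and $R=d^{O(d)}$. The resulting point has bitsize $O(\log R)=O(d\log d)$. ∎

## 5 Minimal stopband energy

We first show that, for suitable tight specifications, the energy minimizer satisfies all the equations (2) but one. We can then reuse the curve $Y$.

For $0\le i<j\le d+1$, put
$$W_{ij}=\prod_{l\ne i,j}(x-x_l),\qquad E_{ij}=\int_{\omega_s}^{\pi}(pW_{ij})(\cos\omega)\,d\omega .$$
Note that $\deg W_{ij}=d$. Up to a positive factor, $E_{ij}$ is the derivative of $E_s$ in the direction $W_{ij}$.

**Lemma 5.1.** *Evaluated at the regular solution, $E_{ij}$ does not vanish identically on any component $U$ of $U_{m,n}$.*

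*Proof.* Write $(pW_{ij})(\cos\omega)=A_0+\sum_{l\ge1}A_l\cos l\omega$. The $A_l$ are polynomials in $(a,b,w)$, and
$$E_{ij}=(\pi-\arccos a)A_0-\sum_{l\ge1}A_l\frac{\sin(l\arccos a)}{l}.$$
On $U$, the last sum and $A_0$ are algebraic functions of $(a,b)$, while $\arccos a$ is not. So if $E_{ij}$ vanishes on $U$, then $A_0$ vanishes on $U$. It then vanishes on a surface $X$ as in Lemma 3.1.

Follow the path $z(\gamma)$ as $\gamma\to0$. On $[-1,1]$ we have $-\gamma\le p\le2$, so $p$ and the nodes converge along a subsequence. The limit polynomial is non-negative on $[-1,1]$. It equals $0$ on $[-1,a]$ and $1$ on $[b,1]$, for the limit values of $a$ and $b$. This forces $a=-1$ and $b=1$.

All nodes therefore tend to $\pm1$. The limit of $pW_{ij}$ is a non-zero polynomial that does not change sign on $[-1,1]$. Its mean $A_0$ is non-zero, a contradiction. ∎

*Proof of Theorem 3.* By Lemmas 3.1 and 5.1 and analyticity, there is a regular solution $z_1$ with $\deg p=d$ and all $E_{ij}\ne0$. Let $X$ and $Y$ be attached to $z_1$ as in Section 3.

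*The minimizer.* Take $(a,b,\gamma)$ close to its value at $z_1$, with $\gamma>\gamma^*(a,b)$. By compactness and the uniqueness of the equiripple filter, every solution of (1) is close to the polynomial of $z_1$. Near that polynomial, the critical points $x_i$, $i\in I$, are analytic in $p$, and (1) is equivalent to
$$v_i'\,\bigl(p(x_i)-v_i(\gamma)\bigr)\le0,\qquad 0\le i\le d+1 .$$
The differential of $p(x_i)$ with respect to $p$ is evaluation at $x_i$. Any $d+1$ of these differentials are independent.

At the minimizer of $E_s$, not all the inequalities are active, since alternation would then give $\gamma=\gamma^*$. Suppose two of them, $i$ and $j$, were inactive. The Lagrange multiplier rule would give $E_{ij}=0$, which is impossible near $z_1$. So exactly one inequality, with index $k$, is inactive.

The minimizer depends continuously on strictly feasible data. Hence $k$ is constant on a non-empty open set of triples. On that set, the minimizer is the unique nearby solution of (2) with the equation $p(x_k)=v_k(\gamma)$ removed. In particular it is an algebraic function of $(a,b,\gamma)$.

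*Local coordinates.* By Lemma 3.1, the remaining equations define a smooth threefold near $X$. Let $X'$ be a connected neighbourhood of $X$ in it. We need local coordinates $\phi$ on $X'$ along $Y$.

If $k\in\{m+1,m+2\}$, take $\phi=(a,b,\gamma)$. This works because the $d+1$ remaining nodes are distinct.

Otherwise take $\phi=(a,b,\mu)$, where $\mu=(p(b)-p(a))/(b-a)$ is a polynomial in $a$, $b$ and the coefficients of $p$. On $X'$ we have
$$(b-a)\mu=1-(1+K)\gamma .$$
Suppose $\dot a=\dot b=\dot\mu=0$ at a point of $Y$. Then $\dot\gamma=0$, so $\dot p$ vanishes at $d$ distinct nodes, including $a$. Also $\dot p'(a)=\dot\mu=0$. Hence $\dot p=0$, and the tangent vector is zero.

In both cases $\mathbb Q(\phi)=\mathbb Q(a,b,\gamma)$.

*The branches.* Let $\theta$ be a rational linear combination of the coefficients of $p$ that generates all of them over $\mathbb Q(\phi)$. Put
$$\Gamma=\mathfrak S_{J\setminus\{k\}},\qquad\Delta=\mathfrak S_{J_s\setminus\{k\}}\times\mathfrak S_{J_p\setminus\{k\}} .$$
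By Lemma 3.2, $\Gamma$ acts on $Y$, and it preserves $\phi$. The subgroup $\Delta$ also preserves the equations of $X'$. So for $z\in Y$, the germ of $p$ at $\sigma z$ depends only on $\Delta\sigma$.

Conversely, this germ determines $\Delta\sigma$. Indeed, it tells which critical points keep the value $\gamma$ and which keep the value $1-K\gamma$. The germs of $p$ and of $\theta$ determine each other.

As $m,n\ge4$, both $J_s\setminus\{k\}$ and $J_p\setminus\{k\}$ are non-empty, so $\Gamma$ acts faithfully on the cosets. Moreover $[\Gamma:\Delta]\ge N/r$, and $\Gamma$ contains $\mathfrak S_{r-1}$. Lemma 2.5 and Hilbert's theorem give the claims on the degree and the Galois group. Finally, $d\ge15$ implies $r-1\ge5$. ∎

## 6 Conclusion and discussion

Exact certified filter design with Gaussian rationals and their moduli must in general stop short of the optimum, as it does in [11]. This holds for the least ripple and for the least stopband energy. Allowing arbitrary number fields restores exactness in the equiripple case, but the output in dense representation can then have exponential size.

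These bounds concern exact optima, and they do not limit the efficiency of certifying nearly optimal rational filters. Theorems 1 and 3 give no bound on the bitsize of the rational inputs. We have not treated the other alternation patterns of [8], in which every critical point is an alternation point. We also leave open the exact degree of $\gamma^*$, and whether its Galois group is the full symmetric group.
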